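\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
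\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oR}{\overline{\mathcal{R}}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title[Universal approximation with diffusion signatures]{Universal approximation with diffusion signatures:\\ genericity and rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We study when linear functionals of the time-extended signature of a diffusion with linearly growing coefficients are dense in $L^p$. Such diffusions can have log-normal tails, in which case their marginals are moment indeterminate and the known density criteria fail. We prove that density nevertheless holds for a generic diffusion matrix, in every dimension and for every drift of linear growth. For local volatility models whose volatility is tame at infinity, we determine all exceptions. Density holds, and the expected signature determines the law, if and only if the price is not, at high levels, a polynomial image of a diffusion whose variance is a polynomial of degree two.
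\end{abstract}

\maketitle

\section{Introduction}

Signature methods replace a functional of a path by a linear combination of the iterated integrals of that path. In mathematical finance, the available path is often an asset price and not the noise that drives it. For instance, in \cite{LNP20} exotic payoffs are approximated by linear functionals of the price signature and are then valued by means of its expected signature. Since values are expectations, such methods need approximation in $L^p$, which does not follow from approximation on compact sets of paths.

Building on the weighted Stone--Weierstrass theorem of \cite{CST23}, Ceylan and Pr\"omel \cite{CP25} proved that linear functionals of the time-extended signature are dense in $L^p$ if the rough path norm has a suitable exponential moment. They deduced that solutions of stochastic differential equations (SDEs) with linearly growing coefficients can be approximated using the signature of the \emph{driving Brownian motion}. Chevyrev, Ferrucci, Lee, Lyons, Oberhauser and Tapia \cite[Theorem~2.4]{CFL26} obtained density under the weaker assumption that the expected signature has infinite radius of convergence.

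Neither result applies in general to the signature of the \emph{solution itself}. A diffusion coefficient of linear growth produces log-normal tails. The radius of convergence is then zero, and even the one-dimensional marginals are not determined by their moments. This suggests that universality is lost for such models. We show that it is lost only for exceptional coefficients, and for an algebraic reason.

Our first main result, Theorem~\ref{thm:generic}, concerns SDEs in any dimension. There is a dense $G_\delta$-set of smooth diffusion matrices of at most quadratic growth for which the signature of the solution is universal in every $L^p$, for all initial values and all, possibly path-dependent, drifts of linear growth. The topology controls the coefficients uniformly at infinity, so the heavy tails persist. Universality for non-anticipative functionals follows, and so does the fact that the expected signature determines the law.

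Our second main result, Theorem~\ref{thm:main}, identifies the exceptions among local volatility models
\begin{equation*}
  \d X_t=X_t\bigl(\mu_t\dd t+v(X_t)\dd W_t\bigr).
\end{equation*}
We assume that $v$ is \emph{tame}: at infinity, $v^2$ has an asymptotic expansion in fractional powers of $1/x$, or is algebraic in $\log x$ and finitely many complex powers of $x$. Then universality fails if and only if there are a non-constant polynomial $\pi$ and a polynomial $h$ of degree two such that $a(x):=x^2v(x)^2$ satisfies
\begin{equation}\label{eq:exceptional}
  a(\pi(r))=\pi'(r)^2\,h(r)\qquad\text{for all large }r.
\end{equation}
This says that $X=\pi(R)$ with $\d\langle R\rangle_t=h(R_t)\dd t$ while $X$ is large. For example, Black--Scholes is the only model with rational $v^2$ in which universality fails. If $v(x)^2=1+x^{-\gamma}$ for large $x$, with $\gamma>0$, it fails exactly when $2/\gamma$ is an integer. We do not know whether tameness can be dropped from the classification.

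The closest earlier results all rest on tail or marginal conditions. The expected signature determines the law if its radius of convergence is infinite \cite{CL16} or merely positive \cite[Corollary~19.2]{Zha26}, and, for the time extension, if the marginals are moment determinate \cite[Theorem~1.5]{HP26}. Other approaches change the features, either by normalizing the signature \cite{CO22,BPS25} or by first transforming the path to constant volatility \cite{GWZ26}. Our approach is to observe that the closure of the signature algebra contains all weighted power variations of even order. These generate many functions of $X_t$ that are not polynomials, and the question becomes one about a function algebra. Its algebraic part is related to the study of moment problems on curves by Putinar and Scheiderer \cite{PS06} and Kimsey and Putinar \cite{KP23}, where bounded polynomials and places at infinity play similar roles. The negative part adapts Krein's logarithmic integral; see \cite{Hor05,Min26} for its use on scalar functionals of processes. For constant $v$, this part gives a process of the kind asked for by Filipovi\'c and Larsson \cite[footnote~2]{FL16}. The main point here is the converse: among tame models, \eqref{eq:exceptional} is the only obstruction.

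\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:prelim} introduces the closed signature algebra and records the consequences of universality. Section~\ref{sec:generic} treats power variations and generic diffusions. Section~\ref{sec:locvol} contains the classification of local volatility models. Two elementary lemmas are proved in Appendix~\ref{sec:appendix}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the class of processes and the notion of universality. The letter $C$ denotes finite constants that may change from line to line.

\subsection{Essentials on signatures of It\^o processes}

Let $T>0$ and let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\cF,(\cF_t),\P)$ satisfying the usual conditions. We consider a continuous adapted process with
\begin{equation}\label{eq:sde}
  \d X_t=b_t\dd t+a(t,X_t)^{1/2}\dd W_t,\qquad |b_t|+|a(t,X_t)|^{1/2}\le C(1+|X_t|),
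\end{equation}
and $X_0=x_0\in\R^d$. Here $b$ is progressively measurable, and $a$ is continuous with values in the positive semidefinite matrices. The augmented filtration of $X$ is denoted by $(\cF^X_t)$, and $L^{\infty-}:=\bigcap_{p<\infty}L^p$ carries the topology of convergence in every $L^p$.

By It\^o's formula, $\log(1+|X|^2)$ has bounded drift and diffusion coefficients, so its running maximum has Gaussian tails. Hence
\begin{equation}\label{eq:Psi}
  \sup_{t\le T}\Psi(X_t)\in L^{\infty-},\qquad\text{where }\Psi(x):=\exp\bigl(\log^{3/2}(1+|x|^2)\bigr).
\end{equation}
Note that $\Psi$ grows faster than every polynomial.

Put $X^0_t:=t$. For words $I$ in the letters $0,\dots,d$, the coordinates of the time-extended signature are the Stratonovich integrals
\begin{equation*}
  \langle e_\emptyset,\hbbX_t\rangle:=1,\qquad \langle e_I\otimes e_i,\hbbX_t\rangle:=\int_0^t\langle e_I,\hbbX_s\rangle\circ\d X^i_s .
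\end{equation*}
Their suprema over $t$ lie in $L^{\infty-}$, by induction and the Burkholder--Davis--Gundy (BDG) inequality. A \emph{linear functional} is a finite sum $\bl(\hbbX_t)=\sum_I\ell_I\langle e_I,\hbbX_t\rangle$. We allow $\ell_I\in\CC$, since real targets can be handled by taking real parts. By the shuffle identity, products of linear functionals are linear functionals. We shall use the coordinates
\begin{equation}\label{eq:linear}
  \langle e_0^{\otimes k}\otimes e_i,\hbbX_T\rangle=\frac1{k!}\int_0^Ts^k\dd X^i_s .
\end{equation}
If $d=1$, the Stratonovich chain rule and Fubini's theorem give
\begin{equation}\label{eq:scalar}
  \langle e_1^{\otimes k_0}\otimes e_0\otimes\cdots\otimes e_0\otimes e_1^{\otimes k_n},\hbbX_T\rangle=\int_{0<t_1<\dots<t_n<T}\prod_{i=0}^n\frac{(X_{t_{i+1}}-X_{t_i})^{k_i}}{k_i!}\dd t_1\cdots\d t_n,
\end{equation}
with $t_0=0$ and $t_{n+1}=T$; compare \cite[Corollary~1.2]{HP26}.

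\subsection{Universality and its consequences}

\begin{definition}
  The signature of $X$ is \emph{universal} if the random variables $\bl(\hbbX_t)$ are dense in $L^p(\Omega,\cF_t^X,\P)$ for all $t\in(0,T]$ and $p\in[1,\infty)$.
\end{definition}

Let $\mathcal H^p$ be the space of $(\cF^X_t)$-progressively measurable processes $A$ with $\E\int_0^T|A_t|^p\dd t<\infty$. A \emph{competitor} is a continuous process $X'$ with $X'_0=x_0$, together with integrable signature coordinates that satisfy the shuffle identity and \eqref{eq:linear}. These may come from Stratonovich integration or from a geometric rough path lift. We say that \emph{the expected signature determines the law} if every competitor with $\E[\hbbX'_T]=\E[\hbbX_T]$ has the law of $X$.

\begin{proposition}\label{prop:consequences}
  Suppose that the signature of $X$ is universal. Then:
  \begin{enumerate}
    \item[(i)] the processes $(\bl(\hbbX_t))_{t\in[0,T]}$ are dense in $\mathcal H^p$ for every $p\in[1,\infty)$;
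    \item[(ii)] the expected signature determines the law.
  \end{enumerate}
\end{proposition}

\begin{proof}
  \emph{(i):} The closure of these processes in $\bigcap_p\mathcal H^p$ is an algebra. It contains $t\mapsto\phi(t)$ and $t\mapsto\int_0^t\phi(r)\bl(\hbbX_r)\dd r$ for polynomials $\phi$, and hence for bounded measurable $\phi$. Take $\phi=\epsilon^{-1}1_{[s-\epsilon,s]}$ in the integral, multiply by $1_{(s,u]}(t)$ and let $\epsilon\to0$. This shows that $1_{(s,u]}(t)\bl(\hbbX_s)$ is in the closure for $0<s<u\le T$. By universality, sums of such processes approximate all simple adapted processes, and these are dense in $\mathcal H^p$.

  \emph{(ii):} Let $\xi$ be a real linear functional of $\hbbX_T$ and $z\in\CC\setminus\R$. Choose linear functionals $F_n\to(\xi-z)^{-1}$ in $L^4$. Let $\xi'$ and $F_n'$ be the same functionals of a competitor with the same expected signature. By the shuffle identity,
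  \begin{equation*}
    \E|(\xi'-z)F_n'-1|^2=\E|(\xi-z)F_n-1|^2\to0 .
  \end{equation*}
  Thus $F_n'\to(\xi'-z)^{-1}$ in $L^2$. Since $\E F_n'=\E F_n$, the laws of $\xi$ and $\xi'$ have the same Cauchy transform. By the Cram\'er--Wold theorem, the families \eqref{eq:linear} have the same law for $X$ and $X'$. They define a continuous injective map on the continuous paths starting at $x_0$, so $X$ and $X'$ have the same law.
\end{proof}

\subsection{The closed signature algebra}

All hypotheses used below are inherited when $T$ is decreased, so we only need to prove density at time $T$. Let $\cL$ be the space of all $\bl(\hbbX_T)$, and let $\cA$ be its closure in $L^{\infty-}$. Equivalently, $\cA$ is the intersection of the $L^p$-closures of $\cL$. It is stable under complex conjugation, and it is an algebra by H\"older's inequality.

\begin{lemma}\label{lem:algebra}
  \begin{enumerate}
    \item[(i)] $X_t^i\in\cA$ for all $i$ and $t$.
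    \item[(ii)] Every continuous function of finitely many bounded elements of $\cA$ belongs to $\cA$.
    \item[(iii)] If $f(X_t)\in\cA$ for all $f\in C_c(\R^d)$ and $t\in[0,T]$, then $\cL$ is dense in $L^p(\cF_T^X)$ for all $p<\infty$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (i), choose polynomials $\phi_n\to1_{[0,t]}$ in $L^2([0,T])$. Then $\int_0^T\phi_n\dd X^i$ belongs to $\cL$ by \eqref{eq:linear}, and it converges to $X_t^i-x_0^i$ in $L^{\infty-}$ by the BDG inequality. Part (ii) follows from the Weierstrass theorem. For (iii), the products $\prod_jf_j(X_{t_j})$ lie in $\cA$ and span a dense subspace by the monotone class theorem.
\end{proof}

\section{Global approximation with signatures of generic diffusions}\label{sec:generic}

In this section, we show that $\cA$ is stable under several operations of stochastic calculus. We then use the simplest of them to prove generic universality.

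\subsection{Power variations}

We call a real process $U$ \emph{admissible} if $U_0$ is constant and $\d U_t=\beta_t\dd t+\eta_t\cdot\d W_t$, where $\eta$ is continuous and adapted and $|\beta_t|+|\eta_t|\le C(1+|X_t|)^n$ for some $n$. In part (i) of the next lemma, $U_t$ itself need not belong to $\cA$.

\begin{lemma}\label{lem:variation}
  Let $U,V$ be admissible, with diffusion coefficients $\eta,\zeta$.
  \begin{enumerate}
    \item[(i)] Let $m\in\N$, and let $G$ be a continuous process with $\sup_t|G_t|\in L^{\infty-}$. If $G_tU_t^j\in\cA$ for all $t$ and $j=0,\dots,2m$, then $G_t^2|\eta_t|^{2m}\in\cA$ for all $t$.
    \item[(ii)] If $U_t,V_t\in\cA$ for all $t$, then $\eta_t\cdot\zeta_t\in\cA$ and $\int_0^tU\circ\d V\in\cA$ for all $t$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{(i):} Let $(t_i)$ be an equidistant partition of $[s,t]$ with mesh $\delta$. By the binomial formula,
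  \begin{equation*}
    S_\delta:=\delta^{1-m}\sum_iG_{t_i}G_{t_{i+1}}(U_{t_{i+1}}-U_{t_i})^{2m}\in\cA .
  \end{equation*}
  Since $\|U_{t_{i+1}}-U_{t_i}\|_{L^p}\le C_p\delta^{1/2}$, the family $(S_\delta)$ is bounded in every $L^p$. The law of large numbers for power variations of continuous It\^o processes \cite[Theorem~3.4.1]{JP12} states that
  \begin{equation*}
    \delta^{1-m}\sum_{t_{i+1}\le u}(U_{t_{i+1}}-U_{t_i})^{2m}\to(2m-1)!!\int_s^u|\eta_r|^{2m}\dd r
  \end{equation*}
  in probability, uniformly in $u\in[s,t]$. The left-hand side is non-decreasing in $u$ and $G$ is continuous. Therefore $S_\delta\to(2m-1)!!\int_s^tG_r^2|\eta_r|^{2m}\dd r$ in probability, and hence in $L^{\infty-}$. Now divide by $t-s$ and shrink the interval to a point.

  \emph{(ii):} The first claim follows from (i) with $G=1$ and $m=1$ by polarization. The It\^o integral $\int_0^tU\dd V$ and the correction $\frac12\int_0^t\eta_r\cdot\zeta_r\dd r$ are $L^{\infty-}$-limits of Riemann sums that lie in $\cA$.
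\end{proof}

\subsection{Generic diffusion matrices}

Let $\cS$ be the Fr\'echet space of smooth maps $a$ from $[0,T]\times\R^d$ to the symmetric $d\times d$ matrices such that, for all $k\in\N_0$,
\begin{equation*}
  \|a\|_k:=\max_{j+|\alpha|\le k}\ \sup_{t,x}\,(1+|x|)^{|\alpha|-2}|\partial_t^j\partial_x^\alpha a(t,x)|<\infty .
\end{equation*}
Let $\cS_+$ be the set of $a\in\cS$ that are everywhere positive definite. It is a $G_\delta$-subset of $\cS$ and thus a Baire space.

\begin{theorem}[Generic $L^p$-universal approximation theorem]\label{thm:generic}
  There is a dense $G_\delta$-set $\mathcal G\subset\cS_+$ such that, for every $a\in\mathcal G$, every process of the form \eqref{eq:sde} has a universal signature. The same holds within the class of time-independent matrices $a$.
\end{theorem}

\begin{proof}
  \textit{Step~1.} For $a\in\cS_+$, define
  \begin{equation*}
    f_0^a:=a^{11},\qquad f^a_{k+1}:=\sum_{j=1}^da^{1j}\partial_jf_k^a,\qquad Q^a_{n,\lambda}:=\lambda^{-2}(a^{11}f^a_n)^2+\lambda^{-4}(f^a_{n+1})^2 .
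  \end{equation*}
  The processes $f_k^a(t,X_t)$ are admissible. Lemma~\ref{lem:variation}~(ii), applied with $V=X^1$, shows inductively that $f_k^a(t,X_t)\in\cA$. Hence $Q^a_{n,\lambda}(t,X_t)\in\cA$ for all $n,\lambda,t$.

  Write $\|f\|_\Psi:=\sup_{t,x}|f(t,x)|/\Psi(x)$. For real $\psi\in C_c^\infty(\R^d)$ and $\epsilon>0$, set
  \begin{equation*}
    \mathcal U_{\psi,\epsilon}:=\bigl\{a\in\cS_+:\|Q^a_{n,\lambda}-\psi^2\|_\Psi<\epsilon\text{ for some }n\ge2\text{ and }\lambda>0\bigr\}.
  \end{equation*}
  This set is open, because $a\mapsto Q^a_{n,\lambda}$ is continuous with respect to $\|\cdot\|_\Psi$.

  \textit{Step~2.} We show that $\mathcal U_{\psi,\epsilon}$ is dense. Fix $a\in\cS_+$ and $n\ge2$, and put $\chi:=\psi/(a^{11})^{n+1}$. Let $a_\lambda$ be obtained by adding $\lambda^{1-n}\chi(t,x)\sin(\lambda x_1)$ to the entry $a^{11}$. Then $\|a_\lambda-a\|_{n-2}=O(1/\lambda)$, and $a_\lambda\in\cS_+$ for large $\lambda$. By the Leibniz rule,
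  \begin{equation*}
    f_k^a=\sum_{j_1,\dots,j_k}a^{1j_1}\cdots a^{1j_k}\,\partial_{j_1}\cdots\partial_{j_k}a^{11}+r_k^a .
  \end{equation*}
  Here $r_k^a$ is a sum of products of derivatives of entries of $a$, whose orders are at most $k-1$ and add up to $k$. On the support of $\psi$, the derivatives of $a_\lambda$ of order at most $n-1$ are $O(1)$, and those of order $n$ are $O(\lambda)$. Since $2n>n+1$, we get $r_n^{a_\lambda}=O(1)$ and $r_{n+1}^{a_\lambda}=O(\lambda)$. Consequently, uniformly on this support,
  \begin{equation*}
    \lambda^{-1}a_\lambda^{11}f_n^{a_\lambda}=\psi\sin^{(n)}(\lambda x_1)+O(1/\lambda),\qquad\lambda^{-2}f_{n+1}^{a_\lambda}=\psi\sin^{(n+1)}(\lambda x_1)+O(1/\lambda).
  \end{equation*}
  The squares of the two leading terms add up to $\psi^2$. Off the support, $a_\lambda=a$, and $Q^{a_\lambda}_{n,\lambda}$ is bounded by $\lambda^{-2}$ times a fixed polynomial. Thus $a_\lambda\in\mathcal U_{\psi,\epsilon}$ for large $\lambda$. Since $n$ was arbitrary, density follows. If $a$ is time-independent, then so is $a_\lambda$.

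  \textit{Step~3.} Let $\mathcal G$ be the intersection of the sets $\mathcal U_{\psi,1/k}$ over $k\in\N$ and over a countable family of $\psi$ that is uniformly dense in $C_c(\R^d;\R)$. By Baire's theorem, $\mathcal G$ is a dense $G_\delta$-set. For $a\in\mathcal G$, Step~1 and \eqref{eq:Psi} give $\psi(X_t)^2\in\cA$ for all these $\psi$. Hence $f(X_t)\in\cA$ for all non-negative $f\in C_c(\R^d)$, and Lemma~\ref{lem:algebra}~(iii) applies.
\end{proof}

\begin{remark}\label{rem:tails}
  Let $d=1$ and $b=0$. The coefficients with $\inf_{t,x} a(t,x)/(1+x^2)>0$ form a non-empty open subset of $\cS_+$. For these, $\operatorname{arsinh}X$ is uniformly elliptic with smooth bounded coefficients, so its density has a Gaussian lower bound \cite{Aro67}. By Krein's condition \cite{Ber96}, every $X_t$ with $t>0$ is then moment indeterminate. In particular, the expected signature has radius of convergence zero. Theorem~\ref{thm:generic} therefore covers processes that violate the hypotheses of each of \cite{CP25,CFL26,CL16,Zha26,HP26}. The same is true of the models of Section~\ref{sec:locvol} with $\mu=0$ and $\inf v>0$.
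\end{remark}

\section{Approximation properties of local volatility signatures}\label{sec:locvol}

We now decide universality for individual coefficients. Throughout this section, $d=1$ and
\begin{equation}\label{eq:locvol}
  \d X_t=X_t\bigl(\mu_t\dd t+v(X_t)\dd W_t\bigr),\qquad X_0=x_0>0 .
\end{equation}
Here $\mu$ is bounded and progressively measurable, and $v\colon(0,\infty)\to(0,\infty)$ is such that
\begin{equation*}
  w(y):=v(e^y)^2
\end{equation*}
belongs to $C_b^\infty(\R)$. Then $X$ is positive and satisfies \eqref{eq:sde} with $a(x)=x^2v(x)^2$. An \emph{exponential polynomial} is a finite complex linear combination of functions $y^ke^{\gamma y}$ with $k\in\N_0$ and $\gamma\in\CC$.

\begin{definition}
  The volatility $v$ is \emph{tame} if at least one of the following holds.
  \begin{enumerate}
    \item[(T1)] There are $q\in\N$ and real numbers $c_j$ such that $v(x)^2=\sum_{j=0}^kc_jx^{-j/q}+o(x^{-k/q})$ as $x\to\infty$, for every $k$. The series need not converge.
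    \item[(T2)] There are exponential polynomials $E_0,\dots,E_k$, not all zero, with $\sum_jE_j(y)w(y)^j=0$ for all large $y$.
  \end{enumerate}
  It is \emph{exceptional} if \eqref{eq:exceptional} holds for real polynomials $\pi$ and $h$, where $\pi$ is non-constant with positive leading coefficient and $\deg h=2$.
\end{definition}

\subsection{Truncation of the price}

Let $\cB$ be the algebra of continuous functions $f\colon(0,\infty)\to\CC$ such that $|f(x)|\le C(1+x)^n$ for some $n$ and $f(X_t)\in\cA$ for all $t\in[0,T]$. Let $\cO$ be the algebra of smooth $f$ such that each $(x\partial_x)^kf$, $k\ge0$, satisfies a bound of this form. For real $f\in\cO$, the process $f(X)$ is admissible. Lemmas~\ref{lem:algebra} and~\ref{lem:variation} thus give
\begin{equation}\label{eq:Gamma}
  x\in\cB,\qquad a\in\cB,\qquad af'\in\cB\quad\text{for all }f\in\cB\cap\cO .
\end{equation}
We define
\begin{equation*}
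  c^*:=\sup\{c\ge0:x\wedge c\in\cB\},\qquad J:=\{x>0:x\ge c^*\}.
\end{equation*}
If $c^*=\infty$, then $\cL$ is dense in every $L^p(\cF^X_T)$ by Lemma~\ref{lem:algebra}~(ii) and~(iii). Otherwise $\cB$ has the following rigidity property.

\begin{lemma}\label{lem:cutoff}
  Suppose that $c^*<\infty$.
  \begin{enumerate}
    \item[(i)] Every bounded continuous function that vanishes on $J$ belongs to $\cB$.
    \item[(ii)] If $f\in\cB$ and $f(x)\to0$ as $x\to\infty$, then $f$ vanishes on $J$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{(i):} We may assume $c^*>0$. The function $x\wedge c^*$ is a uniform limit of elements of $\cB$. A function $f$ as in the statement is the bounded pointwise limit of $f((x\wedge c^*)\vee\epsilon)$ as $\epsilon\to0$, so Lemma~\ref{lem:algebra}~(ii) applies.

  \emph{(ii):} Suppose that $f(c)\neq0$ for some $c>c^*$. Since $f$ is bounded, $\chi:=(|f|-|f(c)|/2)^+$ belongs to $\cB$. It vanishes for large $x$, so $x\chi\in\cB$ is bounded as well. Choose $\epsilon>0$ with $\chi\ge\epsilon$ on $[c,c+\epsilon]$, and choose $0\le\psi\in C_c^\infty((c,c+\epsilon))$ with integral one. Set $\phi(s,u):=\psi(u/s)\min(s/\epsilon,1)$ for $s>0$, and $\phi(s,u):=0$ otherwise. Then $\phi$ is continuous and $\psi=\phi(\chi,x\chi)$, so $\psi\in\cB$.

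  The function $H(x):=\int_x^\infty\psi$ satisfies $H(X_t)=H(x_0)-\int_0^t\psi(X)\circ\d X$. Hence $H\in\cB$ by Lemma~\ref{lem:variation}~(ii). Now $(x-c)H\in\cB$ is bounded, and therefore
  \begin{equation*}
    x\wedge c=c+\min\{(x-c)H(x),0\}\in\cB .
  \end{equation*}
  This contradicts $c>c^*$. By continuity, $f$ vanishes on all of $J$.
\end{proof}

\subsection{Volatilities with an asymptotic expansion}

\begin{proposition}[Algebraic rigidity]\label{prop:T1}
  If $v$ satisfies \textup{(T1)} and $c^*<\infty$, then $v$ is exceptional.
\end{proposition}

\begin{proof}
  We use standard facts on compact Riemann surfaces; see \cite{For81}.

  \textit{Step~1: $a$ is algebraic.} The expansions of the $(N+1)^2$ functions $x^ia^j$, $0\le i,j\le N$, involve at most $3Nq+1$ non-negative exponents. For large $N$, there is thus a polynomial $P\neq0$ with $P(x,a(x))\to0$ at infinity. By Lemma~\ref{lem:cutoff}~(ii), $P(x,a(x))=0$ on $J$. By Lemma~\ref{lem:analytic}, $a|_J$ extends analytically to a neighbourhood of $J$.

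  The field $\cK:=\CC(x,a|_J)$ is therefore a finite extension of $\CC(x)$. It is stable under $\d/\d x$ and under complex conjugation of functions on $J$, and it is the function field of a compact Riemann surface $\Sigma$. The branch of $a$ along the positive axis determines a point $p_\infty\in\Sigma$ at which $x$ has a pole, say of order $n$. At this point $x^{-1/n}$ is a local coordinate. For $f\in\cK\setminus\{0\}$, let $\deg f\in\mathbb Z$ be the order of its pole at $p_\infty$.

  \textit{Step~2: $x$ has only one pole.} A $\CC[x]$-submodule of $\cK$ whose non-zero elements have non-negative degree is generated by at most $n$ elements. Indeed, choose an element of least degree in each residue class modulo $n$ that occurs. The degree of any non-zero element can be lowered by subtracting $cx^k$ times one of these, and the process must end at zero.

  Let $\cR$ be the algebra of $f\in\cK$ that coincide on $J$ with an element of $\cB$. By Lemma~\ref{lem:cutoff}~(ii), the observation applies to $\cR$. Since $\cR$ contains $\CC[x,a]$, it spans $\cK$ over $\CC(x)$. Hence $[\cK:\CC(x)]\le n$. This index is the number of poles of $x$, counted with multiplicity, so $p_\infty$ is the only one.

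  It follows that the algebra $\oR$ of elements of $\cK$ without poles outside $p_\infty$ is the integral closure of $\CC[x]$ in $\cK$. As $\cR$ is a finite $\CC[x]$-module, $\cR\subset\oR$. The observation applies to $\oR$ too, by the maximum principle. Clearing the denominators of its generators, we find $g\in\CC[x]\setminus\{0\}$ with
  \begin{equation}\label{eq:conductor}
    g\oR\subset\cR\subset\oR .
  \end{equation}

  \textit{Step~3: $a(\rho')^2\in\oR$ for all $\rho\in\oR$.} The algebra $\oR$ is stable under conjugation, so by polarization we may assume that $\rho$ is real on $J$. Being integral over $\CC[x]$, the function $\rho$ is analytic on $J$. It has a convergent Puiseux series at infinity and, if $c^*=0$, one with non-negative exponents at zero. Thus $\rho|_J$ extends to a real element of $\cO$, again denoted by $\rho$. By \eqref{eq:conductor} and Lemma~\ref{lem:cutoff}~(i),
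  \begin{equation}\label{eq:powers}
    g\rho^j\in\cB\qquad\text{for all }j\in\N_0 .
  \end{equation}
  Lemma~\ref{lem:variation}~(i), with $G=g(X)$ and $U=\rho(X)$, yields
  \begin{equation*}
    g^2\bigl(a(\rho')^2\bigr)^m\in\cR\subset\oR\qquad\text{for all }m\in\N .
  \end{equation*}
  Since $g$ does not depend on $m$, the function $a(\rho')^2$ has no pole outside $p_\infty$.

  \textit{Step~4: $\Sigma$ is the sphere.} Consider the meromorphic quadratic differential $\mathfrak q:=(\d x)^2/a$, for which $a(\rho')^2=(\d\rho)^2/\mathfrak q$. By the Riemann--Roch theorem, for each $p\neq p_\infty$ there is $\rho\in\oR$ with $\d\rho(p)\neq0$. Step~3 then shows that $\mathfrak q$ does not vanish at $p$. At $p_\infty$, the differential $\mathfrak q=v^{-2}(\d x/x)^2$ has a pole, because $v$ is bounded. The divisor of $\mathfrak q$ therefore has negative degree. This degree equals $4\operatorname{genus}(\Sigma)-4$, so the genus is zero.

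  Consequently, $\oR=\CC[\rho]$ for some $\rho$ of degree one. We normalize it by $\rho=x^{1/n}+o(1)$. Then $\rho-\bar\rho\in\oR$ vanishes at $p_\infty$, so $\rho$ is real. We can now write
  \begin{equation*}
    x=\pi(\rho),\qquad a(\rho')^2=h(\rho)
  \end{equation*}
  with real polynomials $\pi$ and $h$, where $\pi$ is monic of degree $n$. Since $\pi'(\rho)\rho'=1$, equation \eqref{eq:exceptional} holds. Moreover, $h(\rho)\sim v^2\rho^2/n^2$ at infinity, so $h$ has degree at most two.

  \textit{Step~5: $h$ has degree two.} Otherwise $v(x)^2=O(x^{-1/n})$. The process $Z:=(1+X)^{1/(2n)}$ then has a bounded diffusion coefficient and a drift bounded by $CZ$. By Gr\"onwall's lemma, $Z_t$ has Gaussian tails. Since $|\rho(X_t)|\le CZ_t^2$, the law of $\rho(X_t)$ under the finite measure $|g(X_t)|^p\,\P$ has an exponential moment, for every $p<\infty$. Polynomials are dense in $L^p$ of any measure on $\R$ with an exponential moment \cite{BC81}. Together with \eqref{eq:powers}, this gives $ge^{-\rho^2}\in\cB$. This function tends to zero at infinity and does not vanish identically on $J$, contradicting Lemma~\ref{lem:cutoff}~(ii).
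\end{proof}

\begin{remark}
  Quadratic variations alone would not give Step~3. If $a=x^2+x^{5/4}$ and $\rho=x^{1/4}$, then $\CC+\rho^4\CC[\rho]$ contains $x$ and is stable under $(f_1,f_2)\mapsto af_1'f_2'$. However, $a(\rho')^2=(\rho^2+\rho^{-1})/16$ has a pole at $\rho=0$, and variations of high order detect it.
\end{remark}

\subsection{Transcendental volatilities}

For coefficients such as $w(y)=2+\sin y$, no counting argument produces a decaying element of $\cB$. Instead, we count the zeros of Laplace transforms, as in the Gelfond--Schneider method.

\begin{lemma}\label{lem:zeros}
  Let $n\in\N_0$, and let $\theta(y)=y$ or $\theta(y)=e^{\gamma y}$ with $\gamma\in\CC\setminus\Q$. There is $M>0$ with the following property. Let $G\colon\R\to\R$ be bounded and measurable, and let $\nu$ be a complex measure on $\R$ with $\int e^{My^2}\dd|\nu|<\infty$. If
  \begin{equation}\label{eq:vanishing}
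    \int G^N\theta^je^{ky}\dd\nu=0\qquad\text{for all integers }N\ge1,\ 0\le j\le N,\ k\ge nN,
  \end{equation}
  then $G\nu=0$.
\end{lemma}

\begin{proof}
  Put $\gamma:=0$ if $\theta(y)=y$. Let $L:=n+1+|\gamma|$ and $M:=49L^2$. We may assume $|G|\le1$ and $\int e^{My^2}\dd|\nu|\le1$. The entire functions $\Phi_N(\lambda):=\int G^Ne^{\lambda y}\dd\nu$ then satisfy $|\Phi_N(\lambda)|\le e^{|\lambda|^2/(4M)}$.

  Use \eqref{eq:vanishing} for $nN\le k\le(n+1)N$. It shows that $\Phi_N$ vanishes to order at least $N+1$ at each $k$, or at the pairwise distinct points $k+j\gamma$, respectively. In both cases $\Phi_N$ has at least $N^2$ zeros in $\{|\lambda|\le LN\}$. Divide by $N^2$ corresponding linear factors and apply the maximum principle on $\{|\lambda|\le7LN\}$. This gives
  \begin{equation*}
    |\Phi_N(\lambda)|\le\Bigl(\frac{2LN}{6LN}\Bigr)^{N^2}e^{N^2/4}\le2^{-N^2}\qquad\text{for }|\lambda|\le LN .
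  \end{equation*}

  Fix $\xi\in\R$. The image of $e^{i\xi y}\nu$ under $G$ is a measure on $[-1,1]$ with moments $\Phi_N(i\xi)$. Its Cauchy transform $\sum_{N\ge0}\Phi_N(i\xi)z^{-N-1}$ thus extends holomorphically to $\CC\setminus\{0\}$. By Stieltjes inversion, the measure is concentrated at zero. Hence $\Phi_1(i\xi)=0$ for all $\xi$, that is, $G\nu=0$.
\end{proof}

The required moment is only available over short time intervals, so we will apply the lemma repeatedly. We also use the Kolchin--Ostrowski theorem \cite{Kol68}, in the following form. Let $\cK$ be a differential field with constants $\CC$. Let $u_i$ and $\theta_j\neq0$ be finitely many elements of an extension with the same constants, with $u_i'\in\cK$ and $\theta_j'/\theta_j\in\cK$. If they are algebraically dependent over $\cK$, then $\cK$ contains a non-trivial $\CC$-linear combination of the $u_i$, or a product $\prod_j\theta_j^{n_j}$ with integers $n_j$ not all zero.

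\begin{proposition}\label{prop:T2}
  If $v$ satisfies \textup{(T2)} but not \textup{(T1)}, then $c^*=\infty$.
\end{proposition}

\begin{proof}
  Suppose that $c^*<\infty$, and put $J':=\log J$ and $Y:=\log X$.

  \textit{Step~1: a differential algebra.} Let $\cD$ be the algebra of $G\in C_b^\infty(\R;\CC)$ such that $x^nG(\log x)\in\cB$ for some $n\in\N_0$, and hence for all larger $n$. It contains $w$. Since
  \begin{equation*}
    a\,\partial_x\bigl(x^nG(\log x)\bigr)=x^{n+1}(nwG+wG')(\log x),
  \end{equation*}
  it is stable under $G\mapsto wG'$ by \eqref{eq:Gamma}. If $w^kG\in\cD$, then
  \begin{equation*}
    w^{k+2}G'=w^2(w^kG)'-k(ww')(w^kG)\in\cD .
  \end{equation*}
  Thus every element of $\cP:=\CC[w,w',w'',\dots]$ belongs to $\cD$ after multiplication by a power of $w$. As $w>0$, Lemma~\ref{lem:cutoff}~(ii) shows that
  \begin{equation}\label{eq:identity}
    \text{an element of $\cP$ that vanishes near $+\infty$ vanishes on $J'$.}
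  \end{equation}

  \textit{Step~2: exponentials and logarithms.} By (T2) and Lemma~\ref{lem:analytic}, $w$ is analytic on a half-line. Let $\cK$ be the differential field generated by $\cP$ on this half-line. Let $\Lambda$ be the $\Q$-span of the exponents in (T2), and let $\Lambda_0$ be the subspace of $\gamma\in\Lambda$ with $e^{k\gamma y}\in\cK$ for some $k\in\N$. Choose a basis $\gamma_1,\dots,\gamma_r$ of $\Lambda$ that starts with a basis of $\Lambda_0$ whose exponentials lie in $\cK$. Set
  \begin{equation*}
    \Theta:=\{y,e^{\gamma_1y},\dots,e^{\gamma_ry}\},\qquad\Theta_0:=\Theta\cap\cK .
  \end{equation*}
  By the Kolchin--Ostrowski theorem, $\Theta\setminus\Theta_0$ is algebraically independent over $\cK$. By (T2), $w$ satisfies a non-trivial polynomial equation over $\CC[\Theta]$. Comparing the coefficients of the monomials in $\Theta\setminus\Theta_0$, we obtain
  \begin{equation}\label{eq:relation}
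    \sum_jp_j(\Theta_0)\,w^j=0\qquad\text{near }+\infty,
  \end{equation}
  with polynomials $p_j$ such that the functions $p_j(\Theta_0)$ are not all zero. If $\Theta_0$ contained only exponentials with rational exponents, then $v^2$ would be bounded and algebraic near infinity, and (T1) would hold. So $\Theta_0$ contains a function $\theta$ as in Lemma~\ref{lem:zeros}.

  \textit{Step~3: extension to $J'$.} Near $+\infty$, write each $\vartheta\in\Theta_0$ as $F_\vartheta/G$, with $F_\vartheta,G\in\cP$ and a common denominator. Multiplying by $\bar G$ and by a power of $w$, we may assume that $G$ is real and $F_\vartheta,G\in\cD$. Each $\vartheta$ solves $\vartheta'=1$ or $\vartheta'=\gamma_i\vartheta$. Clear the denominators in these equations and in \eqref{eq:relation}, and apply \eqref{eq:identity}. It follows that the quotients $F_\vartheta/G$ satisfy all of these equations on $J'\cap\{G\neq0\}$.

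  Let $y_1$ be the infimum of all $y\in J'$ such that $w$ is analytic on $(y,\infty)$. On $(y_1,\infty)$, the zeros of $G$ are isolated, $F_\vartheta=\vartheta G$, and \eqref{eq:relation} holds. Suppose that $y_1$ is an interior point of $J'$. By Lemma~\ref{lem:analytic}, the restriction of $w$ to $[y_1,\infty)$ extends analytically across $y_1$. So $G$ has a non-zero Taylor series at $y_1$, whereas that of $F_\vartheta-\vartheta G$ is zero. Hence $G\neq0$ on a punctured neighbourhood of $y_1$, and $F_\vartheta/G\to\vartheta(y_1)$ from the left. The differential equations now force $F_\vartheta/G=\vartheta$ just to the left of $y_1$. Then \eqref{eq:relation} holds around $y_1$, and $w$ is analytic there by Lemma~\ref{lem:analytic}. This contradicts the choice of $y_1$.

  We conclude that $F_\theta=\theta G$ on $J'$, and that $G$ has at most countably many zeros in $J'$. Choose $n$ such that $x^nG(\log x)$ and $x^nF_\theta(\log x)$ belong to $\cB$, and let $M$ be given by Lemma~\ref{lem:zeros}.

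  \textit{Step~4: propagation in time.} Let $p\in(1,\infty)$, with conjugate exponent $p'$. Let $Z\in L^{p'}$ satisfy $\E[ZA]=0$ for all $A\in\cA$. Call a time $t$ \emph{good} if $\E[ZA\,\phi(Y_t)]=0$ for all $A\in\cA$ and all bounded measurable $\phi$. The time zero is good. Since $Y$ has bounded drift and diffusion coefficients, there is $\delta>0$ with
  \begin{equation*}
    \E\exp\bigl(4pM(Y_t-Y_s)^2\bigr)<\infty\qquad\text{whenever }0\le t-s\le\delta .
  \end{equation*}
  Let $s$ be good and $s<t\le(s+\delta)\wedge T$. For $A\in\cA$ and $L>0$, define a measure on $\R$ by
  \begin{equation*}
    \nu(E):=\E\bigl[ZA\,1_{\{|Y_s|\le L\}}1_{\{Y_t\in E\}}\bigr].
  \end{equation*}
  H\"older's inequality with exponents $p',2p,2p$ shows that $\int e^{My^2}\dd|\nu|<\infty$. For $f\in\cB$ we have $Af(X_t)\in\cA$, and hence $\int f(e^y)\dd\nu=0$, because $s$ is good.

  By Lemma~\ref{lem:cutoff}~(i), $\nu$ is thus concentrated on $J'$. Taking $f(x)=x^k(G^{N-j}F_\theta^j)(\log x)$ gives \eqref{eq:vanishing}, so $G\nu=0$. As $\nu$ has no atoms by Lemma~\ref{lem:law}, we get $\nu=0$. Letting $L\to\infty$ shows that $t$ is good.

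  All times are therefore good. By the Hahn--Banach theorem, $X_t\wedge c$ lies in the $L^p$-closure of $\cL$ for all $t$, $c$ and $p$. This contradicts $c^*<\infty$.
\end{proof}

\subsection{Exceptional volatilities}

\begin{proposition}\label{prop:negative}
  If $v$ is exceptional, then $(K-X_T)^+$ is not in the $L^1$-closure of $\cL$ for any sufficiently large $K$.
\end{proposition}

\begin{proof}
  We construct paths $X^s$ that depend polynomially on a parameter $s\in\R$, and we apply Krein's argument in the variable $s$.

  \textit{Step~1: normalization.} After a shift of $r$, we have $h(r)=\omega^2(r^2\pm\kappa^2)$ with $\omega>0$ and $\kappa\ge0$. If the sign is negative and $\kappa>0$, the substitution $r=\kappa(1+2u^2)$ gives $h(r)=(\d r/\d u)^2\,\omega^2(u^2+1)/4$. We may thus assume that the sign is positive, so that $\sqrt h$ is Lipschitz. Fix $r_0>0$ such that \eqref{eq:exceptional} holds and $\pi,\pi'>0$ on $[r_0,\infty)$.

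  Put $S:=T/2$. By Lemma~\ref{lem:law}, the event $\Omega_0:=\{X_S>\pi(r_0)\}$ has positive probability. On $\Omega_0$, let $R_t:=\pi^{-1}(X_t)$ from time $S$ until $X$ reaches $\pi(r_0)$. By It\^o's formula, $R$ has diffusion coefficient $\sqrt{h(R)}$ and drift $(\mu\pi-\frac12\pi''h)(R)/\pi'(R)=O(R)$. Hence, up to that time,
  \begin{equation}\label{eq:R}
    \d R_t=\sqrt{h(R_t)}\,(\d W_t+\beta_t\dd t),\qquad|\beta_t|\le C .
  \end{equation}

  \textit{Step~2: the polynomial family.} Enlarge the space by independent Brownian motions $B,B'$ on $[S,T]$, started at zero. On $\Omega_0$, let $R^0$ solve
  \begin{equation*}
    \d R^0_t=\omega R_t^0\dd B_t+\omega\kappa\dd B'_t,\qquad R^0_S=R_S .
  \end{equation*}
  Set $\cE_t:=\exp(\omega B_t-\omega^2(t-S)/2)$ and
  \begin{equation*}
    R^s_t:=R^0_t+s^2(t-S)^8\cE_t,\qquad s\in\R .
  \end{equation*}
  Let $X^s$ be the path that equals $X$ on $[0,S]$ and $\pi(R^s)$ on $[S,T]$. The event
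  \begin{equation*}
    \Omega_1:=\Omega_0\cap\{R^0>r_0\text{ and }\cE<2\text{ on }[S,T]\}
  \end{equation*}
  has positive probability. Indeed, $R^0=\cE\,(R_S+\omega\kappa\int_S^\cdot\cE^{-1}\dd B')$, and with positive probability $\cE$ stays close to one while the integral stays close to zero.

  We have $\d R^s=\omega R^s\dd B+\omega\kappa\dd B'+8s^2(t-S)^7\cE\dd t$. Until $R^0$ reaches $r_0$ or $\cE$ reaches $2$, the process $R^s$ therefore satisfies an equation of the form \eqref{eq:R}, with another Brownian motion and with
  \begin{equation}\label{eq:drift}
    0\le\beta^s_t\le\frac{8s^2(t-S)^7\cE_t}{\omega\,(r_0+s^2(t-S)^8\cE_t)}\le\frac8\omega\Bigl(\frac{2s^2}{r_0}\Bigr)^{1/8}.
  \end{equation}
  The last bound uses $r_0+z\ge r_0^{1/8}z^{7/8}$ for $z\ge0$.

  \textit{Step~3: comparison of laws.} Define a finite measure on $C([0,T])$ by
  \begin{equation*}
    \mathfrak m(E):=\P\bigl(\Omega_0\cap\{R^0>r_0\text{ on }[S,T]\}\cap\{X^0\in E\}\bigr).
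  \end{equation*}
  A drift with $|\beta|\le L$ in \eqref{eq:R} can be removed, up to a stopping time, by Girsanov's theorem. The new measure $\widetilde\P$ agrees with $\P$ on $\cF_S$, and
  \begin{equation*}
    \E\bigl[(\d\widetilde\P/\d\P)^2\bigr]\le e^{L^2T},\qquad\widetilde\E\bigl[(\d\P/\d\widetilde\P)^2\bigr]\le e^{L^2T}.
  \end{equation*}
  Under $\widetilde\P$, the process agrees up to the stopping time with the unique solution of the driftless equation. Given $\cF_S$, this solution has the same law as $R^0$ has under $\P$. We apply this to $R$ and to $R^s$, noting that $R^s\ge R^0>r_0$ on $\Omega_1$. For every Borel function $\Phi\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:drift} give
  \begin{equation*}
    \int\Phi\dd\mathfrak m\le C\,\E[\Phi(X)^2]^{1/2},\qquad\E[1_{\Omega_1}\Phi(X^s)]\le e^{C|s|^{1/2}}\Bigl(\int\Phi^2\dd\mathfrak m\Bigr)^{1/2}.
  \end{equation*}
  Combining the two bounds, we obtain
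  \begin{equation}\label{eq:comparison}
    \E\bigl[1_{\Omega_1}\Phi(X^s)^{1/4}\bigr]\le Ce^{C|s|^{1/2}}\,\E[\Phi(X)]^{1/4}.
  \end{equation}

  \textit{Step~4: the logarithmic integral.} Let $K$ be so large that $\P(\Omega_1\cap\{X^0_T<K\})>0$, and let $F$ be the functional $F(X)=(K-X_T)^+$. Suppose that there are $F_n\in\cL$ with $\sum_n\E|F_n(X)-F(X)|<\infty$. By \eqref{eq:scalar}, each $F_n$ is a continuous functional on $C([0,T])$, and $P_n(s):=F_n(X^s)$ is a polynomial in $s$.

  Put $\Phi:=1+F+\sum_n|F_n-F|$. By \eqref{eq:comparison} and Jensen's inequality, $\E[\log\Phi(X^s)\,|\,\Omega_1]\le C(1+|s|^{1/2})$. By Tonelli's theorem, we can fix an outcome in $\Omega_1$ for which $X_T^0<K$ and
  \begin{equation*}
    \int_\R\frac{\log\Phi(X^s)}{1+s^2}\dd s<\infty .
  \end{equation*}
  Then $|P_n(s)|\le\Phi(X^s)$, and $P_n(s)\to F(X^s)$ for almost every $s$.

  Let $O$ be the outer function on the upper half-plane with boundary modulus $\Phi(X^s)$; see \cite[Chapter~II]{Gar07}. Since $\log|P_n|$ is dominated by the Poisson integral of its boundary values, $P_n/O$ lies in the unit ball of $H^\infty$. This ball is weak-$*$ closed in $L^\infty(\R)$, so $s\mapsto F(X^s)/O(s)$ belongs to $H^\infty$. This function vanishes for large $|s|$, because $X^s_T\to\infty$. An element of $H^\infty$ that vanishes on a set of positive measure is zero. However, $F(X^s)>0$ near $s=0$, which is a contradiction.
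\end{proof}

\subsection{Classification of local volatility models}

\begin{theorem}[$L^p$-universal approximation theorem for local volatility models]\label{thm:main}
  Let $X$ be as in \eqref{eq:locvol}, with a tame volatility $v$. The following are equivalent.
  \begin{enumerate}
    \item[(i)] The volatility $v$ is not exceptional.
    \item[(ii)] The signature of $X$ is universal.
    \item[(iii)] For every $K>0$, the payoff $(K-X_T)^+$ is an $L^1$-limit of linear functionals of $\hbbX_T$.
    \item[(iv)] The expected signature determines the law of $X$.
  \end{enumerate}
  In particular, these properties depend only on the germ of $v$ at infinity, and not on $\mu$, $x_0$ or $T$. If they hold, the processes $(\bl(\hbbX_t))_{t\in[0,T]}$ are dense in $\mathcal H^p$ for every $p\in[1,\infty)$.
\end{theorem}

\begin{proof}
  Assume (i). Propositions~\ref{prop:T1} and~\ref{prop:T2} give $c^*=\infty$ for every horizon, so (ii) holds. Clearly (ii) implies (iii). By Proposition~\ref{prop:consequences}, it also implies (iv) and the density in $\mathcal H^p$.

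  If $v$ is exceptional, then (iii) fails by Proposition~\ref{prop:negative}. The Hahn--Banach theorem then provides a real $\cF_T^X$-measurable $Z\neq0$ with $|Z|\le1/2$ that annihilates $\cL$. The probability measure $(1+Z)\P$ is equivalent to $\P$, so it leaves the Stratonovich integrals unchanged. Under it, $X$ has the same expected signature and a different law. Thus (iv) fails.
\end{proof}

\begin{example}
  An exceptional volatility is algebraic near infinity and has a positive limit there. Theorem~\ref{thm:main} therefore gives universality in each of the following cases:
  \begin{enumerate}
    \item[(i)] $v(x)=\sigma+\epsilon e^{-x}$, for any $\sigma,\epsilon>0$;
    \item[(ii)] $w(y)=2+\sin y$, or $w(y)=2-y/\sqrt{1+y^2}$;
    \item[(iii)] $v(x)=\sigma x^{\beta-1}$ for large $x$, for any elasticity $\beta<1$.
  \end{enumerate}
\end{example}

\begin{example}
  Let $v^2$ be a rational function. If \eqref{eq:exceptional} holds, then $a\circ\pi$ is a polynomial, so $a$ has no pole in $\CC$. A polynomial with $0<a(x)\le Cx^2$ on $(0,\infty)$ is a multiple of $x^2$. Conversely, constant volatilities are exceptional, with $\pi(r)=r$. Hence the signature is universal if and only if $v$ is not constant.
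\end{example}

\begin{example}
  Let $v(x)^2=1+x^{-\gamma}$ for large $x$, with $\gamma>0$, so that \textup{(T2)} holds. If $\gamma=2/n$ with $n\in\N$, then \eqref{eq:exceptional} holds with $\pi(r)=r^n$ and $h(r)=(r^2+1)/n^2$. Conversely, \eqref{eq:exceptional} implies that $\pi^{2-\gamma}=(\pi')^2h-\pi^2$ is a polynomial. At a complex zero of $\pi$ of multiplicity $m$, it vanishes to order $m(2-\gamma)<2m$. Thus $m(2-\gamma)=2m-2+k$, where $k\in\N_0$ is the order of $h$ at this point, and so $m\gamma\in\{1,2\}$. Hence the signature is universal if and only if $2/\gamma\notin\N$.
\end{example}

\appendix
\section{Auxiliary results on coefficients and marginals}\label{sec:appendix}

\begin{lemma}\label{lem:analytic}
  Let $I$ be a non-degenerate interval, not necessarily open. Let $p_0,\dots,p_k$ be complex-valued analytic functions on an open interval containing $I$, not all identically zero. If $u\in C^\infty(I)$ and $\sum_jp_ju^j=0$ on $I$, then $u$ extends analytically to a neighbourhood of $I$.
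\end{lemma}

\begin{proof}
  Fix $y_0\in I$ and a side of $y_0$ that meets $I$. By Puiseux's theorem, the roots of the equation on this side are given by finitely many convergent Puiseux series in $|y-y_0|$. Distinct series take distinct values for $y\neq y_0$ close to $y_0$. By continuity, $u$ coincides there with one of them. Since asymptotic expansions are unique, this series is the Taylor series of $u$ at $y_0$. The Taylor series therefore converges and represents $u$ near $y_0$ in $I$.
\end{proof}

\begin{lemma}\label{lem:law}
  Let $X$ be as in \eqref{eq:locvol}. For $t\in(0,T]$, the law of $X_t$ is equivalent to Lebesgue measure on $(0,\infty)$.
\end{lemma}

\begin{proof}
  Let $\phi(x):=\int_{x_0}^xa(u)^{-1/2}\dd u$. Let $\tau$ be the exit time of $X$ from an interval $I=(1/n,n)$ containing $x_0$. Up to $\tau$, the process $\phi(X)$ is a Brownian motion with bounded drift. Under an equivalent measure, $\phi(X_{\cdot\wedge\tau})$ is thus a Brownian motion stopped on leaving $\phi(I)$. Hence $\P(X_t\in\cdot\,,\tau>t)$ is equivalent to Lebesgue measure on $I$. Now let $n\to\infty$.
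\end{proof}

\end{document}
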